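\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{Ex}[theorem]{Example}

\def\FF{\mathbb{F}}
\def\KK{\mathbb{K}}
\def\EE{\mathbb{E}}
\def\QQ{\mathbb{Q}}
\def\B{\mathcal{B}}
\def\C{\mathcal{C}}
\def\D{\mathcal{D}}
\def\G{\mathcal{G}}
\def\HH{\mathcal{H}}
\def\OO{\mathcal{O}}
\def\R{\mathcal{R}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\ch}{char}

\begin{document}
\sloppy
\title{Bessmertny{\u\i} realizations from prescribed components over any field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Bessmertny{\u\i} realization expresses a rational matrix function as a Schur complement of a linear pencil. We replace the pencil by a network assembled from an arbitrary set of square matrices, the components, over an arbitrary field, and ask what can be realized. First, we list all classes of square matrices that are closed under sums, wiring of nodes, Schur complements, and change of sign. The last requirement is automatic in positive characteristic. Apart from the diagonal classes, each class is described by a subfield and a scale factor, a transpose symmetry, Kirchhoff's laws, and, in characteristic two, a relation between diagonal entries and squares of row sums. Second, we obtain an explicit criterion for realizability from any set of components, taken together with their negatives in characteristic zero. The realization theorem of Elsinger, Orzel, and Welters is a special case. Their obstruction in characteristic two belongs to a larger family, which is already nontrivial in one variable. Third, the underlying structure theorem holds over every division ring. Finally, in characteristic zero with ideal transformers allowed, we show that a change of sign can be realized unless the components or their transposes are passive in an algebraic sense. For passive components, realizability is then equivalent to an identity of Agler type.
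\end{abstract}

\section{Introduction}\label{sec:intro}

Throughout, $\KK$ is a field. The case to keep in mind is the field $\FF(z)$ of rational functions in $z=(z_1,\ldots,z_n)$ over a field $\FF$. We write $e_1,e_2,\ldots$ for the standard basis vectors and $\one$ for their sum. A square matrix $A$ has entries $a_{ij}$ and row sums $r_i(A)=\sum_j a_{ij}$. If $A=[A_{ij}]_{i,j=1,2}$ is partitioned into blocks and $A_{22}$ is invertible or empty, then
\[
A/A_{22}=A_{11}-A_{12}A_{22}^{-1}A_{21}
\]
is its Schur complement. For a field $\EE$ of characteristic two, $\EE^{(2)}$ is the subfield of squares. Our objects of study are the following.

\begin{Def}\label{def:realizable}
A \textbf{wiring} of $A\in\KK^{m\times m}$ is a matrix $PAP^T$, where $P$ is a $k\times m$ matrix each of whose columns is a standard basis vector. Let $\G$ be a set of square matrices of any sizes, called \textbf{components}. A \textbf{$\G$-network} is a finite sum of wirings of components, with repetitions allowed. A matrix $F$ is \textbf{realizable from $\G$} if $F=A/A_{22}$ for some $\G$-network $A$. The set of all such $F$ is denoted by $\langle\G\rangle$.
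\end{Def}

In electrical terms, a component is the admittance matrix of a device. A wiring attaches its terminals to nodes, and the Schur complement hides the internal nodes. Neither scalar multiples nor ideal transformers are supplied.

\begin{Def}\label{def:class}
A \textbf{realization class}, or simply a class, is a set $\C$ of square matrices that contains the zero matrices and is closed under sums, wirings, and Schur complements. It is \textbf{signed} if $-\C=\C$. It \textbf{admits transformers} if $U^TAU\in\C$ whenever $A\in\C$ and $U$ is a matrix over the prime field.
\end{Def}

The smallest class containing $\G$ is $\langle\G\rangle$ (Lemma \ref{lem:generated}), so every choice of components produces a class. In characteristic $p>0$ all classes are signed, since $-A=(p-1)A$. In any characteristic, $\langle\pm\G\rangle=\langle\G\cup-\G\rangle$ is signed. Our main result lists the signed classes.

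\begin{theorem}\label{thm:classification}
The signed realization classes over $\KK$ are exactly the following.
\begin{itemize}
\item[$($a$)$] The diagonal matrices with entries in a fixed additive subgroup of $\KK$.
\end{itemize}
Every other one has the form $s\D$, where $0\neq s\in\KK$, $\EE$ is a subfield of $\KK$, and $\D$ consists of all square matrices $A$ over $\EE$ subject to one of these conditions.
\begin{itemize}
\item[$($b$)$] A fixed subset, possibly empty, of the two Kirchhoff laws $A\one=0$ and $\one^TA=0$.
\item[$($c$)$] One of the following symmetries, with or without the law $A\one=0$:
{\upshape(i)} $A^T=\sigma(A)$, where $\sigma$ is a fixed automorphism of $\EE$ of order two;
{\upshape(ii)} $A^T=A$, where $\ch(\KK)\neq2$;
{\upshape(iii)} $A^T=-A$, where $\ch(\KK)\neq2$.
\item[$($d$)$] When $\ch(\KK)=2$: the symmetry $A^T=A$ together with
\[
\big(a_{ii},\,r_i(A)^2\big)\in W\quad\text{for all }i,
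\]
where $W$ is a fixed $\EE^{(2)}$-subspace of $\EE\oplus\EE^{(2)}$.
\end{itemize}
In particular, if $\ch(\KK)>0$, then these are all the realization classes over $\KK$.
\end{theorem}

The class generated by given components can be read off from their entries. Suppose some component is not diagonal. Choose a nonzero $s$ among the elements $g_{ii}$ and $g_{ij}+g_{ji}$ with $G\in\G$. If all of these vanish, let $s$ be any nonzero entry of a component. We call $\G$ \emph{normalized} if $s=1$ is a possible choice. Since $\langle s^{-1}\G\rangle=s^{-1}\langle\G\rangle$, it is enough to treat this case.

\begin{theorem}\label{thm:synthesis}
Let $\G$ be a normalized set of components, not all diagonal, and let $\EE$ be the subfield of $\KK$ generated by their entries. Then $F\in\langle\pm\G\rangle$ if and only if the following hold.
\begin{itemize}
\item[$($a$)$] The entries of $F$ lie in $\EE$.
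\item[$($b$)$] $F$ obeys each of the laws
\[
A\one=0,\qquad \one^TA=0,\qquad A^T=-A,\qquad A^T=\sigma(A)
\]
that is obeyed by every component. Here $\sigma$ ranges over the automorphisms of $\EE$ with $\sigma^2=\operatorname{id}$, including the identity.
\item[$($c$)$] If $\ch(\KK)=2$ and every component is symmetric, then each pair $(f_{ii},r_i(F)^2)$ lies in the $\EE^{(2)}$-span of the pairs $(g_{jj},r_j(G)^2)$, $G\in\G$.
\end{itemize}
\end{theorem}

Thus $\pm\G$ realizes every square matrix over $\KK$ exactly when $\EE=\KK$ and the components share none of the laws in (b). The next examples are justified in Sec.\ \ref{sec:examples}. In them,
\[
L=\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.
\]

\begin{Ex}\label{ex:EOW}
Let $\KK=\FF(z)$ and $z_0=1$. Take the components $[cz_j]$ and $cz_jL$, with $c\in\FF$ and $0\le j\le n$. Their networks are the symmetric pencils $A_0+z_1A_1+\cdots+z_nA_n$. Theorem \ref{thm:synthesis} says that $F$ is realizable if and only if $F^T=F$ and, when $\ch(\FF)=2$,
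\[
f_{ii}\in\sum_{j=0}^n z_j\,\FF(z_1^2,\ldots,z_n^2)\quad\text{for all }i.
\]
This is the symmetric realization theorem of Elsinger, Orzel, and Welters \cite[Theorem 1.1(c)]{EOW}, in the form given in \cite{SBW}. The other three parts of their theorem are obtained by changing the components.
\end{Ex}

\begin{Ex}\label{ex:new}
Let $\KK=\FF_p(z_1)$ and $\G=\{[1],z_1L\}$. These are a grounded resistor and a floating capacitor. For odd $p$, every symmetric matrix is realizable. For $p=2$, a symmetric $F$ is realizable if and only if
\begin{equation}\label{eq:riccati}
f_{ii}+z_1\frac{df_{ii}}{dz_1}=r_i(F)^2\quad\text{for all }i.
\end{equation}
For instance, $[z_1/(1+z_1)]$ is realizable and the grounded capacitor $[z_1]$ is not. This obstruction differs from that of Example \ref{ex:EOW}, which disappears when $n=1$.
\end{Ex}

\begin{Ex}\label{ex:symmetry}
For every prime $p$, the components $[1]$ and $\left[\begin{smallmatrix}0&z_1\\z_2&0\end{smallmatrix}\right]$ realize exactly the matrices over $\FF_p(z_1,z_2)$ with $F(z_1,z_2)^T=F(z_2,z_1)$. The single component $\left[\begin{smallmatrix}1&z_1\\0&0\end{smallmatrix}\right]$ realizes every square matrix over $\FF_p(z_1)$.
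\end{Ex}

\begin{Ex}\label{ex:count}
There are exactly eleven realization classes over $\FF_2$, and exactly ten over $\FF_p$ for each odd prime $p$.
\end{Ex}

In characteristic zero a class need not be signed, as the real positive semidefinite matrices show. When transformers are available, a form of passivity is the only possible reason.

\begin{Def}\label{def:passive}
A set $\G$ of square matrices is \textbf{passive} if there is a biadditive map $\beta$ from $\KK\times\KK$ to a totally ordered abelian group such that
\[
\sum_i\beta\big(v_i,(Gv)_i\big)\ge0
\]
for all $G\in\G$ and all vectors $v$ over $\KK$, with strict inequality at least once.
\end{Def}

The model is $\beta(x,y)=\operatorname{Re}(\bar xy)$ on $\mathbb{C}$, for which the sum is the dissipated power. We put $\G^T=\{G^T:G\in\G\}$. For a matrix $V$ over $\KK$, the matrices $V\otimes1$ and $1\otimes V$ over the ring $\KK\otimes_{\QQ}\KK$ are formed entrywise.

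\begin{theorem}\label{thm:passive}
Let $\ch(\KK)=0$, and let $\C$ be the smallest class that contains $\G$ and admits transformers.
\begin{itemize}
\item[$($a$)$] $\C$ is signed if and only if neither $\G$ nor $\G^T$ is passive. In that case, $\C$ is zero or is a class of type {\upshape(b)} or {\upshape(c)} in Theorem \ref{thm:classification} with no Kirchhoff law imposed.
\item[$($b$)$] If $\G$ is passive, then $F\in\C$ if and only if
\begin{equation}\label{eq:agler}
1\otimes F=\sum_{l}(V_l\otimes1)^T(1\otimes G_lV_l)
\end{equation}
for finitely many $G_l\in\G$ and matrices $V_l$ over $\KK$. If $\G^T$ is passive, this criterion applies to $F^T$ and $\G^T$.
\item[$($c$)$] If $\KK$ is a number field, then $\C$ fails to be signed if and only if there are an embedding $\tau:\KK\to\mathbb{C}$ and a $\lambda\in\mathbb{C}$ such that the Hermitian part of $\lambda\tau(G)$ is positive semidefinite for all $G\in\G$ and nonzero for some $G\in\G$.
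\end{itemize}
\end{theorem}

Part (b) is an exact criterion, but it does not list the passive classes. We also leave aside the classes in characteristic zero that are not signed and do not admit transformers.

Earlier realization theorems start from particular components. Bessmertny\u{\i} \cite{Bes} treated linear pencils over $\mathbb{C}$, and Stefan and Welters \cite{SW} reproved and extended his theorem through operations on Schur complements. The passage to arbitrary fields, and the discovery of an obstruction in characteristic two, are due to \cite{EOW}. Sinha Babu and Welters \cite{SBW} gave a shorter proof by means of derivations. For networks without transformers, Milton and Seppecher \cite{MS} found the response matrices of RLC circuits at one frequency. Two-terminal elements of both signs were studied by Keating and King \cite{KK}, in the language of tilings, and by Mackay \cite{Mac}. Theorem \ref{thm:classification} treats all choices of components at once, in the spirit of Post's classification of Boolean gates \cite{Pos} and its reversible counterpart \cite{AGS}.

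The closest classification known to us concerns scalars. It is the description of additive subgroups closed under inversion by Goldstein, Guralnick, Small, and Zelmanov \cite{GGSZ} and by Mattarei \cite{Mat}, where subspaces over a field of squares already occur. Our starting point is the observation in \cite[Sec.\ 4]{EOW} that the functions with a symmetric realization form an ample subspace of a Jordan algebra. We show that a structure of this kind is forced on every non-diagonal signed class. Recovering a ring from off-diagonal entries is the idea behind Jacobson's coordinatization theorem \cite{Jac}, and related algebras govern exact relations for composites \cite{GMS}. The groups $\Delta$ below are modeled on the form parameters of Bak \cite{Bak} and their odd version due to Petrov \cite{Pet}.

For $\KK=\QQ(z)$, identity \eqref{eq:agler} reads $F(z)=\sum_lV_l(w)^TG_l(z)V_l(z)$. For homogeneous positive semidefinite pencils over $\mathbb{R}$ or $\mathbb{C}$, criteria of this form are due to Kalyuzhny\u{\i}-Verbovetzki\u{\i} \cite{KV} and to Ball and Kaliuzhnyi-Verbovetskyi \cite{BKV}. Theorem \ref{thm:passive}(b) is an algebraic version for arbitrary passive components.

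The paper is arranged as follows. In Sec.\ \ref{sec:algebra}, we split the members of a signed class into pieces with two or three terminals and build transformers from these pieces. Sec.\ \ref{sec:form} contains the structure theorem, which also covers noncommutative rings. Theorems \ref{thm:classification} and \ref{thm:synthesis} are deduced from it in Sec.\ \ref{sec:completing}, and Theorem \ref{thm:passive} is proved in Sec.\ \ref{sec:passive}.

\section{Schur complement algebra of realization classes}\label{sec:algebra}

Wirings, networks, and signed classes make sense over any associative ring $\R$ with identity. We work in this generality until the end of Sec.\ \ref{sec:form}. Permutation matrices give wirings, so any proper subset of the nodes whose principal submatrix is invertible may be eliminated. Classes are closed under direct sums, since $A\oplus B$ is a sum of two wirings.

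\subsection{Sums, wirings, and row sums}

\begin{lemma}\label{lem:generated}
The set $\langle\G\rangle$ is the smallest class containing $\G$.
\end{lemma}
\begin{proof}
Every class containing $\G$ contains $\langle\G\rangle$, so we only check closure. The first two constructions are those of \cite[Lemmas 2.2 and 2.4]{EOW}. Given networks $A$ and $B$, identify their external nodes and keep their internal nodes apart. The resulting network has internal block $A_{22}\oplus B_{22}$ and Schur complement $A/A_{22}+B/B_{22}$. Next, the network $(P\oplus I)A(P\oplus I)^T$ has Schur complement $P(A/A_{22})P^T$. Finally, by block elimination, a Schur complement of $A/A_{22}$ is a Schur complement of $A$.
\end{proof}

We will often use the matrix $X=\begin{bmatrix}I&-A_{12}A_{22}^{-1}\end{bmatrix}$. It satisfies
\begin{equation}\label{eq:rows}
XA=\begin{bmatrix}A/A_{22}&0\end{bmatrix},\qquad\text{and hence}\qquad (A/A_{22})\one=XA\one.
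\end{equation}

\subsection{Reduction to Hermitian matrices}\label{sec:doubling}

Give $\B=\R\times\R^{\mathrm{op}}$ the involution $(\alpha,\gamma)^*=(\gamma,\alpha)$. The \emph{double} of a square matrix $A$ over $\R$ is
\[
\widehat A=[(a_{ij},a_{ji})].
\]
Doubling is an additive bijection onto the Hermitian matrices over $\B$, and it commutes with wirings. The second coordinate of $\widehat A$ is $A^T$, read over $\R^{\mathrm{op}}$. Transposition reverses products when passing from $\R$ to $\R^{\mathrm{op}}$, so doubling preserves invertibility and commutes with Schur complements. Note that $r_i(\widehat A)$ records the $i$th row sum and the $i$th column sum of $A$.

It therefore suffices to study classes of Hermitian matrices. For the rest of this section, $\B$ is any ring with involution and $\C$ is a signed class of Hermitian matrices over $\B$. We attach to $\C$ the sets
\begin{equation}\label{eq:invariants}
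M=\{a_{ij}:A\in\C,\ i\neq j\},\qquad \Delta=\{(a_{ii},r_i(A)):A\in\C,\ i\text{ arbitrary}\}.
\end{equation}

\subsection{Pieces with two or three terminals}

Consider the nodes $1,\ldots,k$ and a reference node $o=k+1$. For $i,j\le k$, put $x_i=e_i-e_o$ and
\[
C_{ij}(u)=u\,x_ix_j^T+u^*x_jx_i^T,\qquad
D_i(d,r)=d\,x_ix_i^T+r\,x_ie_o^T+r^*e_ox_i^T.
\]

\begin{lemma}\label{lem:pieces}
If $u\in M$ and $(d,r)\in\Delta$, then $C_{ij}(u)$ and $D_i(d,r)$ belong to $\C$. Both $M$ and $\Delta$ are additive groups, $M^*=M$, and $(u+u^*,0)\in\Delta$ for all $u\in M$.
\end{lemma}
\begin{proof}
Let $A\in\C$, padded with a zero row and column if it has size one. For $\varepsilon,\delta\in\{0,1\}$, every column of
\[
P=e_o\one^T+\varepsilon\,x_ie_1^T+\delta\,x_je_2^T
\]
is a standard basis vector. Hence $A^{\varepsilon\delta}=PAP^T$ belongs to $\C$. Expanding the product gives
\[
A^{11}-A^{10}-A^{01}+A^{00}=C_{ij}(a_{12}),\qquad A^{10}-A^{00}=D_i(a_{11},r_1(A)).
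\]
As $\C$ is signed and the nodes of $A$ may be permuted, the first claim follows.

The $(1,2)$ entry of $C_{12}(u)$ is $u$. The first row of $D_1(d,r)$ has diagonal entry $d$ and sum $r$. Taking differences of such matrices shows that $M$ and $\Delta$ are groups. We have $M^*=M$ because the members of $\C$ are Hermitian. Finally, the first row of $C_{11}(u)$ gives the pair $(u+u^*,0)$.
\end{proof}

Let $B$ be a Hermitian $k\times k$ matrix and $\rho\in\B^k$. We call $(B,\rho)$ \emph{attainable} if some member of $\C$ of size $k+1$ has leading block $B$ and has $\rho_1,\ldots,\rho_k$ as its first $k$ row sums.

\begin{lemma}\label{lem:attainable}
The pair $(B,\rho)$ is attainable if and only if $b_{ij}\in M$ for $i\neq j$ and $(b_{ii},\rho_i)\in\Delta$ for all $i$. If it is attainable and $B_{22}$ is invertible, then
\[
\Big(B/B_{22},\ \begin{bmatrix}I&-B_{12}B_{22}^{-1}\end{bmatrix}\rho\Big)
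\]
is attainable.
\end{lemma}
\begin{proof}
Necessity is immediate from \eqref{eq:invariants}. For sufficiency, take
\[
\sum_{i<j}C_{ij}(b_{ij})+\sum_iD_i(b_{ii},\rho_i),
\]
and note that all row sums of $C_{ij}(u)$ vanish. For the last claim, eliminate the nodes of $B_{22}$ from this matrix and use \eqref{eq:rows}.
\end{proof}

\subsection{Transformers}

The next lemma shows that a signed class manufactures its own transformers. Their ratios need not be constants.

\begin{lemma}\label{lem:transformer}
Let $X=UV^{-1}$, where $U\in M^{k\times m}$, and $V\in M^{m\times m}$ is invertible over $\B$. If $(H,\rho)$ is attainable and $H$ has size $m$, then $(XHX^*,X\rho)$ is attainable.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:attainable}, the following pair is attainable:
\[
B=\left[\begin{array}{c|cc}0&-U&0\\\hline -U^*&0&V^*\\0&V&H\end{array}\right],\qquad
\rho'=\begin{bmatrix}0\\0\\\rho\end{bmatrix}.
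\]
Its lower right block has the inverse
\[
B_{22}^{-1}=\begin{bmatrix}-V^{-1}H(V^*)^{-1}&V^{-1}\\(V^*)^{-1}&0\end{bmatrix}.
\]
Thus $-B_{12}B_{22}^{-1}=\begin{bmatrix}-XH(V^*)^{-1}&X\end{bmatrix}$, and $B/B_{22}=XHX^*$. The second part of Lemma \ref{lem:attainable} gives the result.
\end{proof}

\section{Form rings of realization classes}\label{sec:form}

We continue with a ring $\B$ with involution.

\begin{Def}\label{def:datum}
A \textbf{form datum} in $\B$ is a triple $(\OO,M,\Delta)$ with these properties.
\begin{itemize}
\item[(F1)] $\OO$ is a subring of $\B$ containing $1$. If a square matrix over $\OO$ is invertible over $\B$, then its inverse has entries in $\OO$.
\item[(F2)] $M=M^*=\OO w$ for some unit $w$ of $\B$.
\item[(F3)] $\Delta$ is an additive subgroup of $\{d\in M:d^*=d\}\times M$. It contains $(u+u^*,0)$ for all $u\in M$, and it is stable under $(d,r)\mapsto(xdx^*,xr)$ for all $x\in\OO$.
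\end{itemize}
We write $\HH(M,\Delta)$ for the set of Hermitian matrices $A$ with entries in $M$ such that $(a_{ii},r_i(A))\in\Delta$ for all $i$.
\end{Def}

By (F1), any unit of $\B$ lying in $M$ can serve as $w$. Call a signed class $\C$ of Hermitian matrices \emph{regular} if it satisfies two conditions:
\begin{itemize}
\item[(R1)] Some member has an off-diagonal entry that is a unit of $\B$.
\item[(R2)] Isolated nodes can be discarded, that is, $A\oplus[t]\in\C$ implies $A\in\C$.
\end{itemize}

\begin{theorem}\label{thm:structure}
The assignment $(\OO,M,\Delta)\mapsto\HH(M,\Delta)$ is a bijection from the form data in $\B$ onto the regular classes over $\B$.
\end{theorem}
\begin{proof}
We first show that a form datum gives a regular class. The set $\HH=\HH(M,\Delta)$ is closed under sums and negatives, and it satisfies (R2). Let $A\in\HH$ and let $X$ be a matrix over $\OO$. Since $M\OO^*=(\OO M)^*=M$, the entries of $XAX^*$ lie in $M$. For a row $\xi$ of $X$, put $u_{ij}=\xi_ia_{ij}\xi_j^*$. Then
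\[
(\xi A\xi^*,\ \xi A\one)=\sum_i\big(\xi_ia_{ii}\xi_i^*,\ \xi_ir_i(A)\big)+\sum_{i<j}(u_{ij}+u_{ij}^*,\ 0)\in\Delta.
\]
Consequently,
\begin{equation}\label{eq:criterion}
XAX^*\in\HH\quad\text{whenever}\quad XAX^*\one=XA\one.
\end{equation}
This applies to a wiring $X=P$, because $P^T\one=\one$. It also applies to $X=\begin{bmatrix}I&-A_{12}A_{22}^{-1}\end{bmatrix}$. Indeed,
\[
A_{12}A_{22}^{-1}=(A_{12}w^{-1})(A_{22}w^{-1})^{-1}
\]
has entries in $\OO$ by (F1), and \eqref{eq:rows} gives both $XAX^*=A/A_{22}$ and the hypothesis of \eqref{eq:criterion}. Hence $\HH$ is a signed class.

For $u\in M$, the $3\times3$ matrix $C_{12}(u)$ has diagonal $(0,0,u+u^*)$ and zero row sums, so it lies in $\HH$. Taking $u=w$ gives (R1). For $(d,r)\in\Delta$, the two rows of the $2\times 2$ matrix $D_1(d,r)$ give the pairs $(d,r)$ and $(d,-r)-(r+r^*,0)$, so this matrix lies in $\HH$ as well. Thus $M$ and $\Delta$ are recovered from $\HH$ by \eqref{eq:invariants}, and $\OO=Mw^{-1}$ for any unit $w\in M$. This proves injectivity.

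Now let $\C$ be a regular class. Define $M$ and $\Delta$ by \eqref{eq:invariants}, choose a unit $w\in M$, and put $\OO=Mw^{-1}$. Call a matrix \emph{admissible} if it has the form $UV^{-1}$ of Lemma \ref{lem:transformer}. Every matrix $Y$ over $\OO$ is admissible, since $Y=(Yw)(wI)^{-1}$. If $Y$ is square and invertible, then $Y^{-1}=(wI)(Yw)^{-1}$ is admissible too.

We claim that the entries of an admissible $k\times m$ matrix $X$ satisfy
\begin{equation}\label{eq:multiplier}
x_{ij}M\subseteq M.
\end{equation}
For $u\in M$, let $H=u\,e_je_{m+1}^T+u^*e_{m+1}e_j^T$. The pair $(H,0)$ is attainable, and $X\oplus[1]$ is admissible. The $(i,k+1)$ entry of $(X\oplus[1])H(X\oplus[1])^*$ is $x_{ij}u$. By Lemma \ref{lem:transformer} it lies in $M$, as claimed.

It follows from \eqref{eq:multiplier} that $\OO M\subseteq M$, so $\OO$ is a ring. It also follows that every admissible matrix has entries in $Mw^{-1}=\OO$. This proves (F1), and (F2) holds by Lemma \ref{lem:pieces}.

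For (F3), let $(d,r)\in\Delta$ and apply Lemma \ref{lem:transformer} to the pair $([d],r)$. The choice $X=[x]$, with $x\in\OO$, gives $(xdx^*,xr)\in\Delta$. The choice $X=\begin{bmatrix}1&1\end{bmatrix}^T$ exhibits $d$ as an off-diagonal entry, so $d\in M$. Since $r-d$ is a sum of off-diagonal entries, $r\in M$ too. The rest of (F3) is in Lemma \ref{lem:pieces}.

We now have a form datum with $\C\subseteq\HH(M,\Delta)$. Conversely, let $A\in\HH(M,\Delta)$. By Lemma \ref{lem:attainable}, the pair $(A,A\one)$ is attainable. A Hermitian matrix that extends $A$ by one node without changing its row sums has the form $A\oplus[t]$. Hence $A\in\C$ by (R2).
\end{proof}

Over a division ring no regularity hypothesis is needed.

\begin{corollary}\label{cor:division}
Let $\R$ be a division ring. A signed class over $\R$ either consists of all diagonal matrices with entries in an additive subgroup of $\R$, or has double $\HH(M,\Delta)$ for a unique form datum in $\R\times\R^{\mathrm{op}}$. All sets of these two kinds are signed classes.
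\end{corollary}
\begin{proof}
Let $\C$ be a signed class and $A\oplus[t]\in\C$. If $t\neq0$, eliminate the last node. If $t=0$, wire it to any other node. In both cases we obtain $A$, so (R2) holds.

If all members are diagonal, then (R2) shows that $\C$ consists of the diagonal matrices with entries in the group $\{t:[t]\in\C\}$. Otherwise the double of $\C$ has a nonzero $u\in M$. Either $u$ is a unit, or exactly one of its coordinates vanishes and $u+u^*\in M$ is a unit. So (R1) holds and Theorem \ref{thm:structure} applies. The converse is clear for diagonal matrices and follows from Theorem \ref{thm:structure} otherwise.
\end{proof}

\section{Completing the proofs of Theorems \ref{thm:classification} and \ref{thm:synthesis}}\label{sec:completing}

\subsection{The list of classes}

\begin{proof}[Proof of Theorem \ref{thm:classification}]
By Corollary \ref{cor:division}, it remains to find the form data in $\B=\KK\times\KK$. A nonzero scalar multiple of a class is a class, so we are free to rescale. We begin with $\OO$ and $M$.

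Suppose first that $u+u^*=(s,s)\neq0$ for some $u\in M$. After dividing the class by $s$, we may take $w=1$. Then $M=\OO=\OO^*$, and there are two possibilities.

If $\OO$ contains a nonzero element that is not a unit of $\B$, then it contains $(\alpha,0)$ and $(0,\alpha)$ for some $\alpha\neq0$. By (F1) it contains $(\alpha,0)(\alpha,\alpha)^{-1}=(1,0)$. Hence
\begin{equation}\label{eq:split}
M=\OO=\EE\times\EE
\end{equation}
for a subring $\EE$ of $\KK$, and $\EE$ is a field by (F1).

Otherwise $\OO$ is a field by (F1). The first projection maps it isomorphically onto a subfield $\EE$ and carries $*$ to an automorphism $\sigma$ with $\sigma^2=\operatorname{id}$. Hence
\begin{equation}\label{eq:graph}
M=\OO=\{(\alpha,\sigma(\alpha)):\alpha\in\EE\}.
\end{equation}

Suppose next that $u^*=-u$ for all $u\in M$. After rescaling, $w=(1,-1)$. Then $\OO=Mw^{-1}$ lies in the diagonal of $\KK\times\KK$, and for some subfield $\EE$,
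\begin{equation}\label{eq:skew}
\OO=\{(\alpha,\alpha):\alpha\in\EE\},\qquad M=\{(\alpha,-\alpha):\alpha\in\EE\}.
\end{equation}
In characteristic two this is \eqref{eq:graph} with $\sigma=\operatorname{id}$, and we call it the exceptional case. Conversely, each of \eqref{eq:split}--\eqref{eq:skew} satisfies (F2), and also (F1) by Cramer's rule.

We turn to $\Delta$. Outside the exceptional case, every $d=d^*$ in $M$ has the form $u+u^*$ with $u\in M$. If $\ch(\KK)\neq2$, take $u=d/2$. In \eqref{eq:split}, take $u=(1,0)d$. In \eqref{eq:graph} with $\sigma\neq\operatorname{id}$, use the surjectivity of the trace of a quadratic Galois extension. Therefore (F3) says precisely that
\[
\Delta=\{d\in M:d^*=d\}\times J
\]
for an $\OO$-submodule $J$ of $M$. In \eqref{eq:split} there are four submodules, and they give the four classes in (b). In the other cases $M$ has dimension one over the field $\OO$. Then $J=0$ or $J=M$, which gives (c).

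In the exceptional case, identify $\OO$ and $M$ with $\EE$. Condition (F3) says that $\Delta$ is an additive subgroup of $\EE\times\EE$ stable under the maps $(d,r)\mapsto(x^2d,xr)$. The additive bijection $(d,r)\mapsto(d,r^2)$ onto $\EE\oplus\EE^{(2)}$ turns these maps into multiplication by $x^2$. So the possible $\Delta$ correspond to the $\EE^{(2)}$-subspaces $W$, which gives (d).
\end{proof}

\subsection{The class generated by given components}

\begin{proof}[Proof of Theorem \ref{thm:synthesis}]
By Theorem \ref{thm:classification}, the square matrices over $\EE$ form a signed class. So do those among them that obey one of the laws in (b), and the symmetric ones that satisfy the condition in (c). Any signed class containing $\G$ contains $\langle\pm\G\rangle$. This proves necessity.

For sufficiency, write $\langle\pm\G\rangle=s\D$ as in Theorem \ref{thm:classification}, with $\D$ defined over a subfield $\EE'$. We first remove $s$. Since $\G$ is normalized, $1\in s\EE'$, and so $s\in\EE'$.

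Suppose $\D$ is of type (c)(i). It contains $L$, which has nonzero diagonal. The skew-symmetric matrices over $\KK$ with zero diagonal form a signed class, so $\G$ cannot consist of such matrices. By normalization, $1$ is then of the form $g_{ii}$ or $g_{ij}+g_{ji}$. Hence $s^{-1}$ is fixed by $\sigma$. It follows that $s\D=\D$ for all classes of types (b) and (c). For type (d), the class $s\D$ is again of type (d), with another $W$. We may thus assume $s=1$.

Now $\G\subseteq\D$, so $\EE\subseteq\EE'$, and every component obeys the laws defining $\D$. If one of them is $A^T=\sigma(A)$, then $\sigma$ permutes the entries of each component and so restricts to an automorphism of $\EE$. If $\D$ is of type (d), then $W$ contains the span described in condition (c). Hence every $F$ satisfying (a)--(c) lies in $\D$.
\end{proof}

\subsection{Justifying Examples \ref{ex:EOW}--\ref{ex:count}}\label{sec:examples}

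In Example \ref{ex:EOW}, the set $\G$ is normalized, $\EE=\FF(z)$, and the only shared law is symmetry. In characteristic two, the pairs $(cz_j,0)$ and $(cz_j,c^2z_j^2)$ span $\Lambda\oplus\EE^{(2)}$, where $\Lambda$ is the span of the elements $cz_j$. Because $1/q=q/q^2$, the $\EE^{(2)}$-span of $\FF$ is $\FF(z_1^2,\ldots,z_n^2)$. This gives the stated condition. For homogeneous pencils, omit $j=0$ and divide by $z_1$; then $\EE$ is the field of homogeneous rational functions of degree zero. For pencils without symmetry, add the components $cz_j\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$; then no law is shared.

In Example \ref{ex:new}, $\EE=\KK$ and the only shared law is symmetry. For $p=2$, the span of $(1,1)$ and $(z_1,0)$ consists of the pairs $(x^2+z_1y^2,x^2)$ with $x,y\in\KK$. Every $f\in\FF_2(z_1)$ is uniquely of the form $x^2+z_1y^2$, and then $f+z_1\,df/dz_1=x^2$. This gives \eqref{eq:riccati}.

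In both parts of Example \ref{ex:symmetry}, $\EE=\KK$. In the first, the only shared law is $A^T=\sigma(A)$, where $\sigma$ exchanges $z_1$ and $z_2$. In the second, the component obeys none of the laws.

In Example \ref{ex:count}, we have $\EE=\KK$ and may take $s=1$. There are two classes of type (a) and four of type (b). For odd $p$ there are four of type (c). For $p=2$ there are five of type (d), one for each subspace of $\FF_2\oplus\FF_2$. They are distinct by the uniqueness in Corollary \ref{cor:division}.

\section{Passivity obstructions in characteristic zero}\label{sec:passive}

In this section $\ch(\KK)=0$, tensor products are over $\QQ$, and $\C$ is the smallest class that contains $\G$ and admits transformers. The class obtained in the same way from $\G^T$ is $\C^T$.

\subsection{The power cone}

For $A\in\KK^{m\times m}$ and $V\in\KK^{m\times k}$, put
\[
\pi(A,V)=(V\otimes1)^T(1\otimes AV)\in(\KK\otimes\KK)^{k\times k}.
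\]
Let $N_k$ be the set of finite sums of matrices $\pi(G,V)$ with $G\in\G$. Identity \eqref{eq:agler} states that $1\otimes F\in N_k$. The first part of the next lemma is a form of Tellegen's theorem on the conservation of power.

\begin{lemma}\label{lem:power}
The set $N_k$ consists exactly of the matrices $\pi(A,V)$ with $A\in\C$ and $V$ having $k$ columns. Moreover, $\G$ is passive if and only if $N_1\neq-N_1$.
\end{lemma}
\begin{proof}
The expression $\pi(A,V)$ is additive in $A$. For rational $U$ we have $\pi(U^TAU,V)=\pi(A,UV)$, and
\[
\pi(A/A_{22},V)=\pi\left(A,\begin{bmatrix}V\\-A_{22}^{-1}A_{21}V\end{bmatrix}\right).
\]
Hence $\pi(A,V)\in N_k$ for all $A\in\C$. Conversely, a sum of terms $\pi(G_l,V_l)$ is a single term for the direct sum of the $G_l$.

A map $\beta$ as in Definition \ref{def:passive} induces an additive map on $\KK\otimes\KK$ that is nonnegative on $N_1$ and positive somewhere on it. Then $N_1\neq-N_1$.

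For the converse, the relation $\pi(A,v/n)=n^{-2}\pi(A,v)$ shows that $N_1$ is a convex cone over $\QQ$. If $N_1\neq-N_1$, then its image in the quotient of $\KK\otimes\KK$ by $N_1\cap-N_1$ is a nonzero cone containing no line. By Zorn's lemma, this image lies in the nonnegative cone of a total order on the quotient. Let $\beta(x,y)$ be the image of $x\otimes y$.
\end{proof}

\begin{lemma}\label{lem:lurking}
If $1\otimes F\in N_k$, then either $F\in\C$, or $\C$ contains a matrix
\begin{equation}\label{eq:sensor}
\begin{bmatrix}a&b\\0&0\end{bmatrix},\qquad b\neq0.
\end{equation}
\end{lemma}
\begin{proof}
Write $1\otimes F=\pi(A,V)$ with $A\in\C$. Extend the rows of $I_k$ to a $\QQ$-basis of the $\QQ$-span of the rows of $I_k$ and $V$. Let $\Xi$ be the matrix with these basis vectors as rows. Then $V=U\Xi$ with $U$ rational. After replacing $A$ by $U^TAU$, we have $1\otimes F=\pi(A,\Xi)$. The rows of $\Xi$ are independent over $\QQ$, so comparison of their coefficients gives
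\begin{equation}\label{eq:state}
A\begin{bmatrix}I_k\\\Xi_2\end{bmatrix}=\begin{bmatrix}F\\0\end{bmatrix},
\end{equation}
where $\Xi_2$ consists of the remaining rows of $\Xi$.

Among all $A\in\C$ that satisfy \eqref{eq:state} for some $\Xi_2$, choose one of least size. If its size is $k$, then $F=A\in\C$. Otherwise, no nonempty principal submatrix of $A_{22}$ is invertible, because eliminating it would preserve \eqref{eq:state} and lower the size. The same holds after an invertible rational congruence on the internal nodes, which also preserves the form of \eqref{eq:state}.

Thus $x^TA_{22}x=0$ for every rational $x$, so $A_{22}$ is skew-symmetric. Its principal $2\times2$ minors are the squares of its off-diagonal entries, and therefore $A_{22}=0$. Now \eqref{eq:state} gives $A_{21}=0$. If $A_{12}=0$, then $F=A_{11}\in\C$. If not, a principal $2\times2$ submatrix of $A$ has the form \eqref{eq:sensor}, and principal submatrices of $A$ belong to $\C$.
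\end{proof}

\subsection{On the proof of Theorem \ref{thm:passive}}

\begin{proof}[Proof of Theorem \ref{thm:passive}]
(b): If $F\in\C$, then $1\otimes F=\pi(F,I)\in N_k$ by Lemma \ref{lem:power}. Conversely, suppose $\G$ is passive and $1\otimes F\in N_k$. For a matrix $A$ of the form \eqref{eq:sensor}, the values $\pi(A,v)=v_1\otimes(av_1+bv_2)$ run through all pure tensors. If $\C$ contained such a matrix, we would have $N_1=\KK\otimes\KK$, contrary to passivity. So $F\in\C$ by Lemma \ref{lem:lurking}. Transposition gives the last assertion of (b).

(a): If $\C$ is signed, then $N_1=-N_1$ by Lemma \ref{lem:power}, so $\G$ is not passive. The same argument applies to $\G^T$.

Now suppose that neither set is passive. We claim that $[f]\in\C$ implies $[-f]\in\C$. Assume this fails for some $f$, which is then nonzero. The power cones of $\G$ and $\G^T$ both contain $1\otimes f$, and hence $1\otimes(-f)$. Lemma \ref{lem:lurking}, applied to $\C$ and to $\C^T$, gives
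\[
\begin{bmatrix}a&b\\0&0\end{bmatrix},\ \begin{bmatrix}a'&0\\b'&0\end{bmatrix}\in\C,\qquad b,b'\neq0.
\]
Attach the first terminals of these two matrices to a common node, and add $[f]$ at that node if $a+a'=0$. This produces
\[
\left[\begin{array}{cc|c}0&0&b'\\0&0&0\\\hline0&b&c\end{array}\right]\in\C,\qquad c\neq0.
\]
Its Schur complement is $he_1e_2^T$ with $h=-b'b/c\neq0$. By congruences and sums, $hZ\in\C$ for every square integer matrix $Z$. In particular,
\[
\left[\begin{array}{c|cc}0&h&0\\\hline-h&0&h\\0&h&f\end{array}\right]\in\C.
\]
The Schur complement of this matrix is $[-f]$. This contradiction proves the claim.

Let $A\in\C$ have size $m$, and let $\operatorname{diag}A$ be its diagonal part. Each $[a_{ii}]$ lies in $\C$, so $-\operatorname{diag}A\in\C$ by the claim. Summing over the diagonal matrices $S$ with diagonal entries $\pm1$ gives $\sum_SSAS=2^m\operatorname{diag}A$. Therefore
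\[
-A=\sum_{S\neq I}SAS-2^m\operatorname{diag}A\in\C,
\]
and $\C$ is signed.

Theorem \ref{thm:classification} now applies. A nonzero diagonal class does not admit transformers, since $fL$ is obtained from $[f]$ by one. A nonzero class with a Kirchhoff law does not admit them either, since a matrix all of whose principal submatrices obey that law is zero. This proves (a).

(c): Given $\tau$ and $\lambda$, the map $\beta(x,y)=\operatorname{Re}\big(\lambda\,\overline{\tau(x)}\,\tau(y)\big)$ shows that $\G$ is passive. Strict inequality occurs at a standard basis vector, because a nonzero positive semidefinite matrix has a positive diagonal entry. So $\C$ is not signed.

Conversely, suppose $\C$ is not signed. The condition in (c) is unchanged by transposition, so by (a) we may assume that $\G$ is passive. Consider the real convex cone generated by $N_1$ in the finite-dimensional space $\KK\otimes\KK\otimes\mathbb{R}$. By Carath\'eodory's theorem, its rational points lie in $N_1$. Hence this cone is not a subspace, and some linear functional is nonnegative but not identically zero on it.

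We may therefore take $\beta$ to be a real bilinear form on $\KK\otimes\mathbb{R}=\prod_\tau\KK_\tau$, where each factor is $\mathbb{R}$ or $\mathbb{C}$. Since $\KK$ is dense in this product, the real quadratic forms
\[
Q_G(v)=\sum_i\beta\big(v_i,(Gv)_i\big),\qquad G\in\G,
\]
are positive semidefinite, and one of them is nonzero. A semidefinite form that vanishes on each summand of a direct sum is zero. So for some $\tau$ and $G$, the form $Q_G$ is nonzero on the vectors over $\KK_\tau$.

If $\KK_\tau=\mathbb{R}$, then $\beta(x,y)=\lambda xy$ on this factor for some real $\lambda$, and we are done. If $\KK_\tau=\mathbb{C}$, then $\beta(x,y)=\operatorname{Re}(\lambda\bar xy+\mu xy)$ on this factor for some $\lambda,\mu\in\mathbb{C}$. In that case
\[
Q_G(v)+Q_G(\sqrt{-1}\,v)=2\operatorname{Re}\big(\lambda\,\bar v^T\tau(G)v\big),
\]
so $\tau$ and $\lambda$ have the required properties.
\end{proof}

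\end{document}
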